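# Generalized Monotonicity of Lipschitz Maps Has No Polynomial Local Test

Claude

*Autonomous unpublished manuscript*

The criteria of Luc and Schaible describe generalized monotone Lipschitz maps through their values and generalized Jacobians at all points. We show that local information at $\exp(n^c)$ points does not suffice even for a rough decision. Let the domain be any isotropic convex body in $R^n$, with $n$ large, and let a randomized adaptive test inspect a 1-Lipschitz map on at most $\exp(n^c)$ balls of radius $n^{-C}$. Then the test cannot distinguish strongly monotone maps from maps which differ from every quasimonotone map by more than $n^{-C}$ on all but a fraction $n^{-c}$ of the volume. Here $c,C>0$ are absolute constants.

*Keywords:* Monotone map, quasimonotone map, pseudomonotone map, generalized Jacobian, property testing.

*2020 Mathematics Subject Classification:* 47H05, 26B25, 68Q17, 90C30.

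## 1. Introduction

Existence theorems and algorithms for variational inequalities often assume one of the kinds of monotonicity studied by Karamardian and Schaible [10]. These assumptions involve all pairs of points and are hard to verify. This led to first-order criteria, obtained for differentiable maps in [11] and [6], for locally Lipschitz maps by Luc and Schaible [13], and for continuous maps in [8]. For instance, a locally Lipschitz map $F$ on a convex open set is monotone if and only if all matrices in Clarke's generalized Jacobian $\partial F(x)$ are positive semidefinite at every point $x$ [13, Proposition 2.1].

In computations such a criterion is examined at finitely many points, as when a Jacobian condition is imposed at sample points to learn a monotone operator [16]. An exact answer cannot be expected. Monotonicity can be destroyed in a tiny ball, and the exact problem is NP-hard even for gradients of quartic polynomials [1]. The meaningful question is whether a reasonable number of local checks can detect a map which is *far* from every generalized monotone map on *most* of its domain.

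For related properties the answer is positive. Order preservation and the Lipschitz property of scalar functions on the discrete cube can be tested by polynomially many local checks [7], [9]. The closest negative results known to us concern convexity. Superpolynomial lower bounds hold for a particular segment test [17], for tests using random samples only [5], for nonadaptive tests on grids [3], and for nonadaptive tests which must also accept nearly convex sets [4]. For adaptive tests of convex sets in Gaussian space, the bounds in [4] are polynomial with one-sided error and logarithmic with two-sided error.

The present paper answers the question negatively, for all classes between the strongly monotone and the quasimonotone maps at once. Theorem 6.1 gives the lower bound $\exp(n^c)$ for 1-Lipschitz maps, at tolerance $n^{-C}$, on every isotropic convex body of large dimension $n$. The test may be adaptive and randomized, may err on both sides, and may compute without limit. Each query reveals the map on a whole ball of radius $n^{-C}$. Thus no other generalized derivative, and no higher-order criterion, can remove the obstacle.

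The proof combines two constructions. The first is an explicit monotone map which is degenerate along a twisted family of planes. It reduces the problem to one in which only the vertices of a polytope carry mass. The second conceals a large matching of these vertices by means of a finite analogue of a Nikodym set [15]. We also use three standard devices: comparison of two random instances [18], concealment of affine pieces under a maximum [14], and coupling of two experiments until an unlikely event occurs [2].

The paper is organized as follows. This section ends with notation and definitions. Sections 2 and 3 contain the two constructions. Section 4 turns the second one into maps near a polytope, and Section 5 transfers these maps to Gaussian space. Section 6 contains the main theorem and its consequences.

Throughout, $S\subset R^n$ is a nonempty bounded convex open set and $\mu$ is its normalized volume, understood as an outer measure. We call $S$ *isotropic* if $\mu$ has mean zero and identity covariance. Every $S$ has an isotropic affine image, and suitably scaled centered balls and cubes are isotropic. We write $B(x,r)$ for the closed Euclidean ball and $\gamma$ for the standard Gaussian measure in any dimension.

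We shall use the following consequence of Klartag's central limit theorem [12]. There is an absolute constant $\theta>0$ such that, for $n$ large, $S$ isotropic and $1\le l\le n^\theta$, some linear map $\Pi:R^n\to R^l$ with orthonormal rows satisfies

$$|\mu(S\cap\Pi^{-1}E)-\gamma(E)|\le n^{-\theta}\quad\text{for all Borel sets }E\subset R^l. \tag{1.1}$$

In Sections 3–5, $d$ is a sufficiently large integer. A *moderate* number is a nonrandom quantity lying between two fixed powers of $d$, possibly with negative exponents.

Finally we need the following definitions.

- $F$ is *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$.
- $F$ is *strongly monotone* with modulus $\alpha>0$ if this product is always at least $\alpha|x-y|^2$.
- $F$ is *quasimonotone* if $\langle F(x),y-x\rangle$ and $\langle F(y),x-y\rangle$ are never both positive.
- A *query of radius $r$* at $x$ returns the restriction of $F$ to the part of its domain in $B(x,r)$. In particular it reveals $F(x)$ and $\partial F(x)$.
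- A *test* makes a bounded number of queries, each depending on the earlier answers and on random choices, and then accepts or rejects.
- The *advantage* of a test on two random maps is the absolute difference of its two acceptance probabilities.

Each class considered in [13] contains the strongly monotone maps and is contained in the quasimonotone maps.

## 2. Twisted Monotone Maps

We regard complex spaces as real spaces with $\langle a,b\rangle=\operatorname{Re}\sum a_j\bar b_j$. For $x=(\tau,w)\in\mathbb C\times\mathbb C^m$ with $\tau\ne0$, put

$$\zeta=w/\tau,\qquad T(x)=(-\bar\tau|\zeta|^2,\ \bar\tau\zeta).$$

**Proposition 2.1.** *For $x=(\tau,\tau\zeta)$ and $x'=(\tau',\tau'\zeta')$ with $\tau\tau'\ne0$,*

$$\langle T(x)-T(x'),x-x'\rangle=\operatorname{Re}(\tau\tau')\,|\zeta-\zeta'|^2 .$$

*Moreover, $\langle T(x),x'-x\rangle=0$ whenever $\zeta=\zeta'$.*

**Proof.** By definition,

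$$\langle T(x),x'\rangle=\operatorname{Re}\Big[\bar\tau\bar\tau'\Big(\sum_j\zeta_j\bar\zeta_j'-|\zeta|^2\Big)\Big].$$

This vanishes when $\zeta=\zeta'$, in particular when $x=x'$. The second assertion follows. The left side of the first identity is therefore $-\langle T(x),x'\rangle-\langle T(x'),x\rangle$. Adding the two expressions gives $\operatorname{Re}(\bar\tau\bar\tau')|\zeta-\zeta'|^2$. □

To see the purpose of this map, take $\tau=1+is$ with $|s|\le1$. The segments $w=(1+is)\zeta$, $|\zeta|\le1$, match the two ends of the cylinder $|s|\le 1$, $|w|\le\sqrt2$ isometrically. Yet they cross its middle section within a fraction $2^{-m}$ of that section. Thus a defect on a very small set can affect all these segments.

## 3. Concealed Pairs

Let $\Sigma=\{-1,1\}^{2d^2+2d}$, $k=1+d(2d^2+2d)$ and $V=\{-1,1\}^k$. Vertices of $V$ with first coordinate $1$ are called *targets* and are identified with words $y=(y_1,\dots,y_d)\in\Sigma^d$. The other vertices are called *keys*. We make the following choices in turn, each uniformly, and independently given the preceding steps.

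(a) For each $j\le d$, choose a partition of $\Sigma$ into $2^d$ *classes* of size $B=2^{2d^2+d}$. A *cell* is a product $Q=Q_1\times\dots\times Q_d$, where $Q_j$ is a class of the $j$-th partition. The cell containing $y$ is denoted by $Q(y)$.

(b) For each cell $Q$ and each $j$, choose a subset $R_j(Q)\subset Q_j$ with $2^{2d^2}$ elements.

(c) For each target $y$, choose a word $y^*\in\prod_jR_j(Q(y))$.

(d) Choose a bijection $\kappa$ from targets to keys, and a bit $\beta_y\in\{0,1\}$ for each target $y$.

Define

$$D_y=\prod_j\{y_j,y_j^*\},\qquad W=\{v\in\Sigma^d:\ v_j\in R_j(Q(v))\text{ for some }j\}.$$

The set $W$ contains at most a fraction $d2^{-d}$ of the targets, and

$$D_y\subset Q(y),\qquad D_y\setminus\{y\}\subset W. \tag{3.1}$$

We consider two games. In the game $+$, a target $v$ is *high* if $v\in W$ or $\beta_v=1$. In the game $-$, it is high if $v\in W$ or $\beta_v=0$. *Inspecting* a target reveals whether it is high. Inspecting the key $\kappa(y)$ reveals the bit $\beta_y$ and the set $D_y$, but not which of its elements is $y$.

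A set $A\subset V$ is *safe* if, for every target $y$,

- $\kappa(y)\in A$ implies $y\notin A$;
- $\kappa(y)\notin A$ implies $|A\cap D_y|\le1$.

**Lemma 3.1.** *Consider a deterministic adaptive strategy making at most $M=\lfloor2^{d/3}\rfloor$ inspections. There is a random sequence of answers which can be coupled with either game so that, with probability at least $1-2^{-d/4}$, the game produces this sequence and the set of inspected vertices is safe at all times.*

**Proof.** We may assume that no vertex is inspected twice. Choose distinct targets $y^1,\dots,y^M$ uniformly and independently of (a)–(c), and write $D^i=D_{y^i}$, $Q^i=Q(y^i)$. We generate $\kappa$ during the game, letting $\kappa(y^i)$ be the $i$-th key inspected and completing $\kappa$ uniformly at the end.

Take further independent uniform bits $b_i$ and $b'_v$. Put $\beta_{y^i}=b_i$. For all other targets put $\beta_v=b'_v$ in the game $+$ and $\beta_v=1-b'_v$ in the game $-$. Both games then have the prescribed distribution.

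In the *reference run*, the $i$-th key is answered by $(b_i,D^i)$. A target $v$ is declared high if it lies in a set $D^j$ already revealed or if $b'_v=1$. We compare this run with the games, excluding three events.

First, let $\mathcal G$ be the following event: in every coordinate, the words $y^1,\dots,y^M$ lie in distinct classes, and each $y^i$ differs from $(y^i)^*$. Its complement has probability at most

$$d\binom M2 2^{-d}+dM/B\le dM^22^{-d}.$$

Conditionally on $\mathcal G$, the partitions and the pairs $(y^i,(y^i)^*)$ are uniformly distributed over all configurations satisfying $\mathcal G$. Indeed, given the partitions and targets in distinct cells, the words $(y^i)^*$ are independent and uniform in these cells. The sets $R_j(Q)$ for the other cells keep their original distribution.

Second, we exclude that some $D^i$ shares two vertices with a set $D_{y'}$, $y'\ne y^i$. Fix (a), (b), a target $y\notin W$ and $y^*$. If $D_y$ and $D_{y'}$ share two vertices, then $y'\in Q(y)$, their factors coincide in some coordinate $a$, and their factors meet in every other coordinate. Since $y_a\notin R_a(Q(y))$, coincidence requires $y'_a=y_a$ and $(y')^*_a=y^*_a$. For $y'\neq y$ the latter has probability $2^{-2d^2}$. In any other coordinate $j$, the probability of meeting, summed over the choices of $y'_j$, is at most $2+B2^{-2d^2}=2+2^d$. The expected number of such $y'\ne y$ is therefore at most

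$$d\,2^{-2d^2}(2+2^d)^{d-1}\le d2^{-d}.$$

Allowing also for $y^i\in W$, the second event has probability at most $2dM2^{-d}$.

Third, we exclude that the reference run, at a moment when exactly $i$ keys have been inspected, inspects a target in

$$Z_i=\Big(W\cup\bigcup_{j\le M}Q^j\Big)\setminus\bigcup_{j\le i}\big(D^j\setminus\{y^j\}\big).$$

The event that a given step inspects $v$ after exactly $i$ keys is determined by $D^1,\dots,D^i$ and the bits $b,b'$. Condition on these data and on $\mathcal G$.

If $v\in D^j$ for some $j\le i$, then $v\in Z_i$ only if $v=y^j$. This has probability $2^{-d}$, because the entries of $y^j$ and $(y^j)^*$ can be interchanged in each coordinate. Otherwise we use the following three estimates.

- Let $j\le i$, and choose a coordinate $a$ in which $v_a$ is outside the factor of $D^j$. If $v_a$ occurs in that coordinate of another revealed set, then $v\notin Q^j$. If not, symmetry among the unseen symbols bounds the probability of $v\in Q^j$ by $(B-2)/(2^dB-2i)\le2^{-d}$.
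- Let $j>i$. The class of the first entry of $y^j$ is uniform among the $2^d-i$ unused classes. So $v\in Q^j$ has probability at most $2^{1-d}$.
- The probability that $v\in W$ while $Q(v)$ is none of the $Q^j$ is at most $d2^{-d}$.

Thus, given $\mathcal G$, the third event has probability at most $M(2M+d)2^{-d}$. The total excluded probability is at most $6dM^22^{-d}\le2^{-d/4}$.

Suppose that none of the three events occurs. At a moment when $i$ keys have been inspected, each inspected target either belongs to some $D^j\setminus\{y^j\}$ with $j\le i$, or lies outside $W$ and all the $Q^j$. By (3.1) and the choice of the bits, both games agree with the reference run. Also, no $y^j$ is inspected.

Finally, suppose that $D_y$ contains two inspected targets while $\kappa(y)$ is uninspected. One of the two is in $W$, hence in some $D^j$ with $j\le i$. Then $Q(y)=Q^j$, so both are in $D^j$. Since $y\ne y^j$, this is the second excluded event. The inspected set is therefore safe. □

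## 4. Maps near a Polytope

Put $N=k(k+1)/2$. For $v\in V$ set $v_0=1$ and

$$\iota(v)=(v_av_b)_{0\le a<b\le k}\in R^N,\qquad P=\operatorname{conv}\iota(V).$$

Every polynomial of degree at most two on $V$ is the composition of $\iota$ with a unique affine function on $R^N$. We denote both by the same letter. By Parseval's identity, the Lipschitz constant of the affine function is at most the maximum modulus of the polynomial on $V$.

**Proposition 4.1.** *There are a moderate number $r$, random maps $H^+,H^-:R^N\to R^N$, and a random family $\mathcal M$ of disjoint key–target pairs with the following properties.*

(i) *$H^\pm$ are bounded and Lipschitz with moderate constants, and $H^+$ is monotone.*

(ii) *With probability at least $1-2^{-d}$ one has $|\mathcal M|\ge2^k/5$. If $\{v,v'\}\in\mathcal M$, in either order, $t\in B(\iota(v),r)$ and $t'\in B(\iota(v'),r)$, then*

$$\langle H^-(t),t'-t\rangle\ge1/4 .$$

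(iii) *Every test with at most $2^{d/4}$ queries of radius $r$ has advantage at most $2^{1-d/4}$ on $H^+,H^-$.*

**Proof.** Let $e$ be the indicator of the targets and $q_v$ the Hamming distance to $v$. Both have degree one. For a set $\{\xi,\xi'\}\subset\Sigma$, let $X$ be the set of positions where $\xi$ and $\xi'$ differ. The polynomial

$$\sum_{a\notin X}\frac{1-\xi_a\eta_a}{2}+\sum_{a<b,\ a,b\in X}\frac{1-\xi_a\xi_b\eta_a\eta_b}{2}$$

in $\eta\in\Sigma$ is symmetric in $\xi,\xi'$ and vanishes exactly on $\{\xi,\xi'\}$. Summing these polynomials over the factors of $D_y$ gives a polynomial $f_y:V\to\{0,1,\dots,k^2\}$ which does not depend on the first coordinate. Put

$$p_y=f_y+(1-e)\big((k^2+1)q_{\kappa(y)}-f_y(\kappa(y))\big).$$

This polynomial has degree at most two and is determined by $D_y$ and $\kappa(y)$. It vanishes on $D_y\cup\{\kappa(y)\}$, and its other values on $V$ lie between $1$ and $3k^3$. Define

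$$\ell_y=1+e-12k\,p_y,\qquad h_v=10-14q_v .$$

These functions and $e$ have Lipschitz constant at most $L=40k^4$. On $P$ we have $\ell_y\le2$ and $h_v\le10$. Let

$$r=\frac1{16L},\qquad u_0(t)=100L\max\{\operatorname{dist}(t,P)-4r,\,0\},$$

and set

$$u^+=\max\Big\{u_0,\ \max_{v\text{ high}}h_v,\ \max_{\beta_y=1}\ell_y\Big\},$$

$$u^-=\max\Big\{u_0,\ \max_{v\text{ high}}h_v,\ \max_{\beta_y=1}\min\{\ell_y,-h_y\}\Big\}.$$

Here "high" refers to the game with the same sign. We call the functions under the inner maxima *pieces*. Let $H^\pm(t)$ be the average of $\nabla u^\pm$ over $B(t,r)$, minus the constant vector $\frac12\nabla e$.

The functions $u^\pm$ are $100L$-Lipschitz, and $u^+$ is convex. The uniform densities on $B(t,r)$ and $B(t',r)$ differ by at most $2N|t-t'|/r$ in $L^1$. This proves (i).

For (ii), let $\mathcal M$ consist of the pairs $\{\kappa(y),y\}$ with $y\notin W$ and $\beta_y=1$. The estimate of $|\mathcal M|$ follows from Chebyshev's inequality. Fix such a pair. On a ball of radius $2r$, each piece differs from its central value by at most $1/8$. Evaluating the pieces at the two vertices and using (3.1), we find

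$$u^-=\ell_y\ \text{ on }B(\iota(\kappa(y)),2r),\qquad u^-=0\ \text{ on }B(\iota(y),2r).$$

On the concentric balls of radius $r$, the map $H^-$ therefore equals $\nabla\ell_y-\frac12\nabla e$ and $-\frac12\nabla e$, respectively. Both $\ell_y$ and $e$ increase by $1$ from $\kappa(y)$ to $y$. Hence the product in (ii) equals $1/2$ at the centers, in either order. Moving $t,t'$ within the balls changes it by at most $3Lr<1/4$.

For (iii) we may assume that the test is deterministic. A query at $t$ is determined by $u^\pm$ on $B(t,2r)$. We simulate it by inspections.

If $\operatorname{dist}(t,P)\ge8r$, each point of this ball has distance $\Delta\ge6r$ from $P$. All pieces are then at most $10+L\Delta\le100L(\Delta-4r)$. So $u^\pm=u_0$ on the ball, and no inspection is needed.

Otherwise choose $\bar t\in P$ within $8r$ of $t$. By Carathéodory's theorem, $\bar t$ is a convex combination of points $\iota(v)$, $v\in A$, with $|A|\le N+1$. Make these choices by a fixed rule and inspect all of $A$. We claim that, if the set inspected so far is safe, then on $B(t,2r)$

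$$u^\pm=\max\Big\{u_0,\ \max_{v\in A\text{ high}}h_v,\ \max_{\kappa(y)\text{ inspected},\ \beta_y=1}\ell_y\Big\}. \tag{4.1}$$

On this ball each $h_v$ and $\ell_y$ differs from its value at $\bar t$ by at most $10Lr=5/8$. If $v\notin A$, then $h_v(\bar t)\le-4$, so $h_v<0\le u_0$ on the ball and $h_v$ can be omitted. Now let $\beta_y=1$.

If $\kappa(y)$ has been inspected, safety gives $y\notin A$. Then $-h_y>\ell_y$ on the ball, and the piece belonging to $y$ equals $\ell_y$ in both games.

If $\kappa(y)$ has not been inspected, we show that this piece can be omitted. This is clear when $\ell_y(\bar t)\le-1$. Otherwise $p_y(\bar t)<1/(4k)$, so the vertices of $A$ outside $D_y$ have total weight less than $1/(4k)$. By safety, $A\cap D_y$ consists of a single vertex $v$. Hence $q_v(\bar t)\le1/4$ and $h_v(\bar t)\ge13/2$. If $v$ is high, $h_v$ dominates $\ell_y$ on the ball. If $v$ is not high, then $v=y$ by (3.1), and we are in the game $-$ because $\beta_y=1$. The piece is then at most $-h_y<0$. This proves (4.1).

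The right side of (4.1) is the same function of the inspection answers in both games. Running the test with these simulated answers defines a strategy with at most $(N+1)2^{d/4}\le M$ inspections. As long as the inspected set is safe, the simulated answers are the true ones. By Lemma 3.1, both acceptance probabilities are within $2^{-d/4}$ of that in the reference run. □

## 5. Maps on Gaussian Space

The violations in Proposition 4.1 occur near the vertices of $P$, on a set of negligible volume. We now use Proposition 2.1 to give them a fixed positive measure.

**Proposition 5.1.** *There are a moderate integer $n_0$, moderate numbers $\delta,r_0$, and random maps $\Phi^\pm:R^{n_0}\to R^{n_0}$ with the following properties.*

(i) *$\Phi^\pm$ are Lipschitz with a moderate constant, and $\Phi^+$ is monotone.*

(ii) *With probability at least $1-2^{-d}$ there are a Borel set $U$ with $\gamma(U)\ge1/6$ and a Borel injection $J:U\to R^{n_0}\setminus U$ such that $\gamma(J(E))\ge\gamma(E)/2$ for all Borel sets $E\subset U$, and*

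$$\langle\Phi^-(x),Jx-x\rangle\ge\delta/8,\qquad\langle\Phi^-(Jx),x-Jx\rangle\ge\delta/8\qquad(x\in U).$$

(iii) *Every test with at most $2^{d/4}$ queries of radius $r_0$ has advantage at most $2^{1-d/4}$ on $\Phi^+,\Phi^-$.*

**Proof.** Let $I$ consist of the indices $a$, $0\le a\le k$, and the pairs $ab$, $0\le a<b\le k$. Our variable is $x=(s,z,w)$, with real coordinates $s_a,z_{ab}$ and vectors $w_\nu\in\mathbb C^m$, $\nu\in I$. Thus $n_0=(2m+1)|I|$. Fix a moderate $\sigma\le k^{-6}$ with $\sigma^2k^7\le r/2$. The moderate integer $m\ge k^6$ will be chosen below. Let

$$K=\{x:\ |s_a|\le k,\ |z_{ab}|\le k,\ |w_\nu|^2\le4m\ \text{ for all indices}\},$$

and on this convex set define

$$\tau_a=1+i\sigma^2s_a,\qquad\tau_{ab}=1+\sigma^3z_{ab}+i\sigma^2(s_a+s_b),\qquad\zeta_\nu=w_\nu/\tau_\nu .$$

Let $L_\nu$ be the linear part of the real affine map $x\mapsto(\tau_\nu,w_\nu)$, and put

$$\widehat T(x)=\sum_{\nu}L_\nu^{\top}T(\tau_\nu,w_\nu).$$

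Since $|\tau_\nu-1|\le1/5$ on $K$, Proposition 2.1 gives, for $x,x'\in K$,

$$\langle\widehat T(x)-\widehat T(x'),x-x'\rangle\ge\tfrac12|\zeta-\zeta'|^2, \tag{5.1}$$

$$\langle\widehat T(x),x'-x\rangle=0\quad\text{if }\zeta=\zeta'. \tag{5.2}$$

Next we define a map into $R^N$ by

$$\rho_\nu=\frac{2m}{\max\{|\zeta_\nu|^2,m\}},\qquad g_a=\max\{k^{-4},\,\sigma^{-4}(\rho_a-1)\}^{1/2},$$

$$t_{ab}=\frac{\rho_{ab}-1-2\sigma^3z_{ab}-\sigma^4(g_a^2+g_b^2)}{2\sigma^4g_ag_b}.$$

For fixed $\zeta$, the vector $t$ is an affine function of $z$. Nevertheless it is usually near a vertex of $P$, as we now show.

Call $x\in K$ *typical* if $|s_a|\ge k^{-2}$ for all $a$ and

$$\big||w_\nu|^2/(2m)-1\big|\le m^{-1/4}\quad\text{for all }\nu .$$

For such $x$, let $v(x)\in V$ have coordinates $\operatorname{sign}(s_0s_a)$. If every $\rho_\nu$ were replaced by $|\tau_\nu|^2$, we would have $g_a=|s_a|$ and

$$t_{ab}=\operatorname{sign}(s_as_b)+\frac{\sigma^2z_{ab}^2}{2|s_as_b|}.$$

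This point is within $\sigma^2k^7\le r/2$ of $\iota(v(x))$. The actual value $\rho_\nu=2m|\tau_\nu|^2/|w_\nu|^2$ differs from $|\tau_\nu|^2$ by at most $3m^{-1/4}$. For $|z_{ab}|\le k$, the map $\rho\mapsto t$ has a moderate Lipschitz constant on $[0,2]^I$ which does not depend on $m$. We can therefore choose a moderate $m$ such that

$$|t(x)-\iota(v(x))|\le r\quad\text{for all typical }x. \tag{5.3}$$

Let $\widehat H^\pm(z,\zeta)\in R^{n_0}$ have $z_{ab}$-components $-H^\pm_{ab}(t)/(\sigma g_ag_b)$ and all other components zero. Since $\partial t_{ab}/\partial z_{ab}=-1/(\sigma g_ag_b)$,

$$\langle\widehat H^\pm(z,\zeta),x'-x\rangle=\langle H^\pm(t(z,\zeta)),\,t(z',\zeta)-t(z,\zeta)\rangle . \tag{5.4}$$

In particular $\widehat H^+$ is monotone in $z$ for fixed $\zeta$. For $|z_{ab}|\le k$, both maps have a moderate Lipschitz constant $\Lambda$ in $(z,\zeta)$. Put $\eta=(16\max_K|x|^2)^{-1}$ and $\delta=\eta/\Lambda^2$, and define on $K$

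$$\Phi^\pm(x)=\widehat T(x)+\delta\big(\widehat H^\pm(z,\zeta)+\eta x\big).$$

These maps have a moderate Lipschitz constant $L_0$. By (5.1),

$$\langle\Phi^+(x)-\Phi^+(x'),x-x'\rangle\ge\tfrac12|\zeta-\zeta'|^2-\delta\Lambda|\zeta-\zeta'||x-x'|+\delta\eta|x-x'|^2\ge\alpha|x-x'|^2,$$

where $\alpha=\delta\eta/2$.

Let $\pi$ be the metric projection onto $K$. Extend the maps to $R^{n_0}$ by

$$\Phi^\pm(x)=\Phi^\pm(\pi x)+\alpha^{-1}L_0^2\,(x-\pi x).$$

For $p=\pi x-\pi x'$ and $q=x-x'-p$ we have $\langle p,q\rangle\ge0$. Hence

$$\langle\Phi^+(x)-\Phi^+(x'),x-x'\rangle\ge\alpha|p|^2-L_0|p||q|+\alpha^{-1}L_0^2|q|^2\ge0 .$$

This proves (i).

The map $x\mapsto t(\pi x)$ is nonrandom and has a moderate Lipschitz constant. Thus, for a suitable moderate $r_0$, a query to $\Phi^\pm$ of radius $r_0$ can be answered by one query to $H^\pm$ of radius $r$. This proves (iii).

For (ii), suppose that $|\mathcal M|\ge2^k/5$. Let $U$ be the set of typical $x$ for which all $|z_{ab}|\le k/2$ and $v(x)$ is the key of a pair in $\mathcal M$. The variable $|w_\nu|^2/(2m)$ has mean $1$ and variance $1/m$. By Chebyshev's inequality and the usual Gaussian estimates, the typical points with all $|z_{ab}|\le k/2$ have measure $1-O(1/k)$. They form a set invariant under sign changes of $s$. Hence $\gamma(U)\ge1/6$.

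For $x\in U$, let $v'$ be the partner of $v=v(x)$ in $\mathcal M$. Define $Jx=(s',z',w')$ by

$$s'_a=v_av'_as_a,\qquad 1+\sigma^3z'_{ab}=\big((1+\sigma^3z_{ab})^2+2\sigma^4(s_as_b-s'_as'_b)\big)^{1/2},\qquad w'_\nu=\tau'_\nu\zeta_\nu ,$$

where $\tau'_\nu$ is computed from $(s',z')$. Then

$$|\tau'_\nu|=|\tau_\nu|,\qquad |w'_\nu|=|w_\nu|,\qquad|z'_{ab}-z_{ab}|\le4\sigma k^2 .$$

So $Jx$ is typical, $v(Jx)=v'$ and $\zeta'=\zeta$. In particular $Jx\notin U$. The same formulas with $v$ and $v'$ interchanged recover $x$, so $J$ is injective.

On each orthant of $s$, the map $J$ is smooth with block triangular derivative. Its Jacobian has modulus

$$\prod_{a<b}\frac{1+\sigma^3z_{ab}}{1+\sigma^3z'_{ab}}=1+O(1/k).$$

Also $|Jx|^2-|x|^2=O(\sigma k^5)=O(1/k)$. The change of variables formula gives $\gamma(J(E))\ge\gamma(E)/2$.

Finally, by (5.2)–(5.4) and Proposition 4.1(ii), each of the two products in (ii) is at least

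$$\delta\big(\tfrac14-2\eta\max_K|x|^2\big)=\delta/8 .\qquad\square$$

## 6. Generalized Monotone Maps on Convex Sets

We can now prove the main result.

**Theorem 6.1.** *There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $n$. Let $S\subset R^n$ be isotropic and $\varepsilon=n^{-C}$. For every test making at most $\exp(n^c)$ queries of radius $\varepsilon$, there are 1-Lipschitz maps $F^+,F^-:S\to R^n$ such that*

(i) *$F^+$ is strongly monotone with modulus $\varepsilon$;*

(ii) *every quasimonotone map $G:S\to R^n$ satisfies*

$$\mu\{x\in S:\ |F^-(x)-G(x)|\le\varepsilon\}\le n^{-c};$$

(iii) *the probability of accepting $F^+$ exceeds that of accepting $F^-$ by at most $\exp(-n^c)$.*

**Proof.** Put $d=\lfloor n^{c_1}\rfloor$, where the absolute constant $c_1>0$ is so small that $dn_0\le n^\theta$. Choose $\Pi:R^n\to(R^{n_0})^d$ as in (1.1). Take $d$ independent copies $\Phi_j^\pm$ of the maps of Proposition 5.1, and define

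$$\Psi^\pm(\xi_1,\dots,\xi_d)=(\Phi_1^\pm(\xi_1),\dots,\Phi_d^\pm(\xi_d)),\qquad\lambda=\frac{\delta}{100n^2},$$

$$F^\pm(x)=L_1^{-1}\big(\Pi^{\top}\Psi^\pm(\Pi x)+\lambda x\big).$$

Here $L_1$ is a moderate number which makes both maps 1-Lipschitz. Choose $C$ so that $\varepsilon\le\min\{r_0,\lambda/L_1\}$. Then every realization of $F^+$ satisfies (i).

With probability at least $1-d2^{-d}$, all copies admit sets $U_j$ and maps $J_j$ as in Proposition 5.1(ii). We show that (ii) holds in this event. Call two distinct points $\xi,\xi'$ *linked* if, for every $j$, their $j$-th blocks either coincide or form a pair $\{x,J_jx\}$ with $x\in U_j$. Linked points satisfy

$$\min\{\langle\Psi^-(\xi),\xi'-\xi\rangle,\ \langle\Psi^-(\xi'),\xi-\xi'\rangle\}\ge\delta/8. \tag{6.1}$$

Let $G$ be quasimonotone, and put

$$A=\{x\in S:\ |x|\le n,\ |F^-(x)-G(x)|\le\varepsilon\}.$$

For $x,x'\in A$, one of the numbers $\langle G(x),x'-x\rangle$ and $\langle G(x'),x-x'\rangle$ is nonpositive. So the minimum in (6.1), evaluated at $\Pi x$ and $\Pi x'$, is at most

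$$2nL_1\varepsilon+2n^2\lambda\le\delta/25.$$

By continuity, the closure $E$ of $\Pi A$ contains no linked pair.

We claim that a closed set $E$ without linked pairs has $\gamma(E)\le(11/12)^d$. We argue by induction on the number of blocks, the case of zero blocks being trivial. Let $E_x$ be the section of $E$ at first block $x$, and let $a=(11/12)^{d-1}$. By induction,

$$f(x)=a-\gamma(E_x)\ge0.$$

For $x\in U_1$, the sections $E_x$ and $E_{J_1x}$ are disjoint and their union contains no linked pair. Hence $f(x)+f(J_1x)\ge a$. Since $U_1$ and $J_1U_1$ are disjoint,

$$a-\gamma(E)=\int f\,d\gamma\ \ge\ \frac12\int_{U_1}(f+f\circ J_1)\,d\gamma\ \ge\ \frac a{12}.$$

This proves the claim.

Isotropy gives $\mu\{|x|>n\}\le1/n$. By (1.1), the measure in (ii) is therefore at most

$$(11/12)^d+n^{-\theta}+n^{-1}.$$

This is at most $n^{-c}$ for $c$ small and $n$ large.

Take also $c<c_1$, so that $\exp(n^c)\le2^{d/4}$. A query to $F^\pm$ can be answered by one query to each $\Phi_j^\pm$. Replacing the copies $\Phi_j^+$ by $\Phi_j^-$ one at a time, we see from Proposition 5.1(iii) that the advantage of the test is at most $d2^{1-d/4}$.

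The random maps have finitely many realizations. Choose a realization of $F^+$ with the least acceptance probability. Among the realizations of $F^-$ satisfying (ii), choose one with the greatest. The first probability exceeds the second by at most

$$d2^{1-d/4}+d2^{-d}\le\exp(-n^c).\qquad\square$$

In the following consequences, $n,S,c$ and $\varepsilon$ are as in Theorem 6.1. The first is immediate.

**Corollary 6.2.** *Let $\mathcal C$ be the class of monotone, strictly monotone, pseudomonotone, strictly pseudomonotone, strongly pseudomonotone or quasimonotone maps on $S$. Suppose that a test for 1-Lipschitz maps, using queries of radius $\varepsilon$, satisfies the following conditions:*

(i) *it accepts each map in $\mathcal C$ with probability at least $2/3$;*

(ii) *it rejects $F$ with probability at least $2/3$ whenever $\mu\{|F-G|\le\varepsilon\}\le n^{-c}$ for all $G\in\mathcal C$.*

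*Then the test makes more than $\exp(n^c)$ queries.*

The next result concerns the criteria of [13] directly. It shows that no choice of sampling distribution makes them reliable.

**Corollary 6.3.** *For every Borel probability measure $\omega$ on $S$ there is a 1-Lipschitz map $F^-$ satisfying Theorem 6.1(ii) such that all matrices in $\partial F^-(x)$ are positive definite, except for $x$ in a set of $\omega$-measure at most $\exp(-n^c)$.*

**Proof.** Consider the test which draws $x$ from $\omega$ and accepts if all matrices in $\partial F(x)$ are positive definite. It accepts every strongly monotone Lipschitz map with probability one. Apply Theorem 6.1. □

**Corollary 6.4.** *For every test with at most $\exp(n^c)$ queries of radius $\varepsilon$, there are 2-Lipschitz maps $\Theta^\pm:S\to R^n$ with the following properties. The map $\Theta^+$ is a strict contraction. Every nonexpansive map $\Theta:S\to R^n$ satisfies $\mu\{|\Theta^--\Theta|\le\varepsilon^2\}\le n^{-c}$. The probability of accepting $\Theta^+$ exceeds that of accepting $\Theta^-$ by at most $\exp(-n^c)$.*

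**Proof.** Apply Theorem 6.1 to the test which, given $F$, runs the given test on $x-\varepsilon F(x)$. Put $\Theta^\pm(x)=x-\varepsilon F^\pm(x)$. Then

$$|\Theta^+(x)-\Theta^+(y)|^2\le(1-\varepsilon^2)|x-y|^2 .$$

If $\Theta$ is nonexpansive, then $G(x)=(x-\Theta(x))/\varepsilon$ is monotone, and Theorem 6.1(ii) applies to $G$. □

The exponent $c$ obtained here is small, and we have not determined its best value. The tolerance in all our statements is an inverse power of the dimension. Finally, the construction uses the nongradient map of Section 2, so it gives no lower bound for testing convexity of functions.
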